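\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lsc}{\mathrm{Lsc}}
\newcommand{\LACG}{\mathrm{LACG}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\gu}{g^{\natural}}
\newcommand{\gsu}{g^{\natural\natural}}

\begin{document}
\begin{center}
{\large\sc Subdifferential determination under a weaker norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
A function on a Banach space $Y$ is often extended by $+\infty$ to a larger space $X$, where most of its subgradients disappear. We ask whether those that remain still determine it. For coercive regular functions on a reflexive space, the answer is yes if weak lower semicontinuity holds with an arbitrarily small convex margin. Without the margin it is no, even for a polynomial. In particular, coercive strongly quasiconvex integrals are determined by their $L^p$-subdifferential among all lower semicontinuous functions. Yet they are upper semismooth only when the derivative of the integrand is quasimonotone.

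\section{Introduction}

Many lower semicontinuous (lsc) functions come with two norms. A variational integral is finite and smooth on a Sobolev space $Y$, but in the study of its gradient flow it is extended by $+\infty$ to a Lebesgue space $X$. The subdifferential computed in $X$ retains only derivatives that happen to be continuous for the weaker norm. Our question is whether this is enough to identify the function.

Let $\Lsc(X)$ be the class of proper lsc functions on $X$. Following Lassonde \cite{Las}, we call $g$ \textit{subdifferentially determined in} $\Lsc(X)$ if, for every $f\in\Lsc(X)$ and every open convex set $\Omega$ meeting $\dom f$,
$$
\del f(x)\subset\del g(x)\ \text{ for all }x\in\Omega
\quad\Longrightarrow\quad f=g+\text{const}\ \text{ on }\Omega\cap\dom f .
$$
For convex functions, determination goes back to Moreau and Rockafellar \cite{Roc}, and to Thibault--Zagrodny \cite{TZ95} in the above form. The choice of the norm plays no role there, as long as the function remains lsc.

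Beyond convexity, two lines of work apply to functions whose domain has empty interior. The first concerns primal lower regular functions; see Poliquin \cite{Pol}, Thibault--Zagrodny \cite{TZ95} and, in arbitrary Banach spaces, Ivanov--Konstantinov--Zlateva \cite{IKZ}. The second is Lassonde's theory \cite{Las}, which includes the directionally stable and the essentially directionally smooth functions of Thibault and Zagrodny. It compares the radial subderivative $g^r$ with
\begin{align*}
\gu(y;v)&:=\inf_{\alpha\ge0}\limsup_{x\to_v y}g^r(x;v+\alpha(y-x)),\\
\gsu(y;v)&:=\inf_{\alpha\ge0}\limsup_{x\to y}g^r(x;v+\alpha(y-x)),
\end{align*}
where $x\to_v y$ means $x=y+tv'$ with $t\searrow0$ and $v'\to v$. The smallest of his classes, $\Lsc^{\natural\natural}(X)$, consists of the lsc functions with convex domain such that $\gsu(\cdot;v)=g^r(\cdot;v)<+\infty$ on $[y,y+v[$ whenever $[y,y+v]\subset\dom g$. The largest, $\LACG^{\natural a}(X)$, requires instead that $g$ be generalized absolutely continuous on these segments, with $\gu(\cdot;v)=g^r(\cdot;v)\in\R$ almost everywhere. He proves, among other things, that the functions in $\Lsc^{\natural\natural}(X)$ are subdifferentially determined in $\Lsc(X)$ and satisfy
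\begin{equation}\label{rep}
g(y+v)-g(y)=\int_0^1\gu(y+tv;v)\,dt,
\end{equation}
where the integrand can be computed from $\del g$.

The behaviour of a function on segments does not depend on the norm, but $\gu$ and $\gsu$ do. Let $G$ be a locally Lipschitz Clarke regular function on $Y$, so that $G\in\Lsc^{\natural\natural}(Y)$, and let $g$ be its extension to $X$. We obtain three results.

\smallbreak
\textit{Determination survives if there is a margin.} Suppose that $Y$ is reflexive, that $G$ is Lipschitz on bounded sets with a coercive derivative, and that $G-h$ is weakly lsc for some convex $h$ with the Kadec property, for instance $h=\eps\|\cdot\|_Y^2$ in a Hilbert space. Then $g$ is subdifferentially determined in $\Lsc(X)$, for every $X$ and every subdifferential (Theorem \ref{main}). This applies to coercive strongly quasiconvex integrals (Theorem \ref{integrals}).

\smallbreak
\textit{Upper semismoothness need not survive.} A coercive quasiconvex integral $\int W(\nabla y)$ belongs to one of Lassonde's classes on $L^p$, or satisfies \eqref{rep}, exactly when $DW$ is quasimonotone (Theorem \ref{quasi}). Thus the polyconvex energy
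$$
\int |\nabla y|^4+\tau(\det\nabla y)^2
$$
is subdifferentially determined in $\Lsc(L^2)$ for every $\tau\ge0$, although for large $\tau$ it lies outside $\LACG^{\natural a}(L^2)$ and is nowhere primal lower regular (Proposition \ref{polyconvex}). Neither line of work above reaches it.

\smallbreak
\textit{The margin cannot be dropped.} Whenever $Y$ is not closed in $X$, some weakly lsc $G$ satisfies all the other assumptions and has an extension that is not determined. If $Y$ is a Hilbert space, $G$ can be a polynomial (Proposition \ref{poly}). A related example answers a question of \cite[Subsection 5.1]{Las} (Proposition \ref{equal}).

\smallbreak
The proofs in \cite{Las} compare $f^r$ with $g^r$ all along a segment. We compare them at a single point, which minimizes a perturbation of $f-g$. At such a point, any sequence converging in $X$ together with its $f$-values must converge in $Y$, where the regularity of $G$ is available. Comparing two functions after slightly rescaling one of them is a familiar device for viscosity solutions and for determination by slopes; see \cite{IKZ}. Here the perturbation serves to pass from one norm to the other. The relation between quasimonotone integrands and pseudomonotone operators, used in Section \ref{sec4}, was studied by Landes \cite{Lan}.

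Section \ref{sec2} sets up the framework, Section \ref{sec3} proves the main theorem, and Section \ref{sec4} treats variational integrals. The examples are in Section \ref{sec5}.

\section{Links between subderivatives and subdifferentials in two norms}\label{sec2}

Let $(X,\|\cdot\|)$ be a real Banach space. For $f\in\Lsc(X)$, $y\in\dom f$ and $v\in X$, put
\begin{gather*}
f^r(y;v):=\liminf_{t\searrow0}\frac{f(y+tv)-f(y)}t,\qquad
f^d(y;v):=\liminf_{t\searrow0,\ v'\to v}\frac{f(y+tv')-f(y)}t,\\
f^\uparrow(y;v):=\sup_{\delta>0}\ \limsup_{\substack{t\searrow0\\(x,f(x))\to(y,f(y))}}\ \inf_{\|v'-v\|\le\delta}\frac{f(x+tv')-f(x)}t .
\end{gather*}
The Clarke subdifferential is $\del_Cf(y):=\{x^*\in X^*:x^*\le f^\uparrow(y;\cdot)\}$. Off $\dom f$, subderivatives equal $-\infty$ and subdifferentials are empty.

A \textit{subdifferential} $\del$ is understood as in \cite{Las}: it lies between the subdifferential of convex analysis and $\del_C$, and obeys the Separation Principle stated there. Examples are the Clarke and Ioffe subdifferentials in any Banach space, the Fr\'echet and limiting ones in Asplund spaces, and the proximal one in Hilbert spaces. We use the Separation Principle only through the first of the following facts.

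\begin{fact}[{\cite[Theorem 2.1]{JL}, \cite[Theorem 2]{Las2}}]\label{link}
Let $f\in\Lsc(X)$, $x\in\dom f$ and $b\in X$. There are $x_n^*\in\del f(x_n)$ with $x_n\to x$, $f(x_n)\to f(x)$, $\limsup_n\la x_n^*,x_n-x\ra\le0$ and $f^r(x;b-x)\le\liminf_n\la x_n^*,b-x\ra$. In particular,
$$f^r(x;b-x)\le\liminf_n\,\la x_n^*,b-x_n\ra .$$
\end{fact}

\begin{fact}[{\cite[Theorem 2.1\,(1)]{Las}}]\label{mvi}
Let $\chi:[0,s]\to{]}{-\infty},+\infty]$ be lsc and finite at $0$, and let $\kappa\in\R$. If $\chi^r(t;1)\le\kappa$ at every $t\in[0,s[$ where $\chi$ is finite, then $\chi(s)\le\chi(0)+\kappa s$.
\end{fact}

\begin{fact}[Stegall's variational principle \cite{Ste}]\label{stegall}
Let $T$ be a nonempty closed bounded subset of a reflexive space $Y$, and let $\Phi:T\to\R$ be norm lsc and bounded below. There are $\ell\in Y^*$ of arbitrarily small norm such that $\Phi+\ell$ attains its minimum on $T$.
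\end{fact}

The principle is often stated for convex $T$. To reduce to that case, extend $\min(\Phi,\inf\Phi+1)$ to a ball by the constant $\inf\Phi+1$.

\smallbreak
From now on, $(Y,\|\cdot\|_Y)$ is a reflexive Banach space continuously embedded in $X$, and $\wto$ denotes weak convergence in $Y$. By reflexivity,
\begin{equation}\label{weak}
(y_n)\text{ bounded in }Y,\quad y_n\to y\text{ in }X
\quad\Longrightarrow\quad y\in Y,\quad y_n\wto y .
\end{equation}
Hence $\|\cdot\|_Y$, extended by $+\infty$, is lsc on $X$. A function $h:Y\to\R$ has the \textit{Kadec property} if $y_n\wto y$ and $h(y_n)\to h(y)$ imply $\|y_n-y\|_Y\to0$.

Let $C\subset Y$ be nonempty, closed and convex, and let $G:Y\to\R$. We define $g$ on $X$ by
$$
g=G\ \text{ on }C,\qquad g=+\infty\ \text{ on }X\setminus C .
$$
Derivatives of $G$ are taken in $Y$, and those of $g$ in $X$. Our assumptions are the following.
\begin{itemize}
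\item[(H1)] \textit{Regularity.} $G$ is Lipschitz on bounded sets and Clarke regular. Thus $G^r(y;v)$ is a true one-sided derivative, and it is upper semicontinuous on $Y\times Y$.
\item[(H2)] \textit{Coercivity.} For each $b\in C$ there are $M,c>0$ such that $G^r(y;b-y)\le M-c\|y-b\|_Y$ for all $y\in C$.
\item[(H3)] \textit{Margin.} There is a continuous convex $h:Y\to\R$ with the Kadec property such that $G-h$ is sequentially weakly lsc on $C$.
\end{itemize}

\begin{proposition}[Subgradients of the extension]\label{basic}
Assume {\rm(H1)--(H3)}.

{\rm(1)} Let $0\le\lambda<1$ and $k:=G-\lambda h$. If $y_n\wto y$ in $C$ and $\limsup_nk(y_n)\le k(y)$, then $y_n\to y$ in $Y$.

{\rm(2)} The function $g$ is lsc on $X$. If $y_n\to y$ in $X$ and $g(y_n)\to g(y)<+\infty$, then $y_n\to y$ in $Y$.

{\rm(3)} If $x^*\in\del_Cg(y)$, then $\la x^*,b-y\ra\le G^r(y;b-y)$ for every $b\in C$.
\end{proposition}

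\begin{proof}
(1) Since $(1-\lambda)h=k-(G-h)$, we have $\limsup_nh(y_n)\le h(y)$. As $h$ is weakly lsc, $h(y_n)\to h(y)$, and the Kadec property applies.

(2) Fix $b\in C$ and let $\|e\|_Y=1$. As long as $b+se\in C$, (H2) gives $\frac d{ds}G(b+se)\ge c/2$ for almost all $s\ge2M/c$. Since $G$ is bounded on bounded sets, the sublevel sets of $g$ are bounded in $Y$. Moreover $G=(G-h)+h$ is sequentially weakly lsc on the weakly closed set $C$. Both assertions now follow from \eqref{weak} and from (1) with $\lambda=0$.

(3) Choose $v'=b-x$ in the definition of $g^\uparrow(y;b-y)$. By (2) and (H1),
$$
g^\uparrow(y;b-y)\le\limsup_{t\searrow0,\ \|x-y\|_Y\to0}\frac{G(x+t(b-x))-G(x)}t=G^r(y;b-y).
$$
\end{proof}

\section{Links between functions and subdifferentials in the weaker norm}\label{sec3}

We allow the inclusion of subdifferentials to be enlarged by a ball, as in \cite{TZ95}.

\begin{theorem}[Subdifferential determination under a weaker norm]\label{main}
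Assume {\rm(H1)--(H3)}. Let $f\in\Lsc(X)$, let $\Omega\subset X$ be an open convex set meeting $\dom f$, and let $\gamma\ge0$. If
\begin{equation}\label{incl}
\del f(x)\subset\del_Cg(x)+\gamma B_{X^*}\quad\text{for all }x\in\Omega,
\end{equation}
then $\Omega\cap\dom f=\Omega\cap C$, and $f-g$ is $\gamma$-Lipschitz on this set for the norm of $X$. In particular, $g$ is subdifferentially determined in $\Lsc(X)$ for every subdifferential.
\end{theorem}

\begin{proof}
By \eqref{incl}, every point of $\Omega$ at which $\del f$ is nonempty lies in $C$. So $\Omega\cap C\cap\dom f$ is nonempty by Fact \ref{link}. Fix $a$ in this set and $b\in\Omega\cap C$. We shall prove that
\begin{equation}\label{goal}
f(b)-G(b)\le f(a)-G(a)+\gamma\|a-b\|.
\end{equation}
For each $x\in\Omega\cap\dom f$, Fact \ref{link}, \eqref{incl} and Proposition \ref{basic}\,(3) provide $x_n\in\Omega\cap C$ with
\begin{equation}\label{seq}
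\begin{gathered}
x_n\to x\text{ in }X,\qquad f(x_n)\to f(x),\\
f^r(x;b-x)\le\liminf_nG^r(x_n;b-x_n)+\gamma\|b-x\|.
\end{gathered}
\end{equation}

\textit{First step: $f$ inherits coercivity.}
Since $[a,b]$ is compact and $f$ is lsc, there are $\rho>0$ and $\mu\in\R$ such that
$$
U:=\{x\in X:\dist(x,[a,b])\le\rho\}\subset\Omega,\qquad f\ge\mu\text{ on }U,
$$
the distance being taken in $X$. Put $M':=M+\gamma\operatorname{diam}U$. By \eqref{seq}, (H2) and the lower semicontinuity of $\|\cdot\|_Y$ on $X$,
$$
f^r(x;b-x)\le M'-c\|x-b\|_Y\quad\text{for all }x\in C\cap U\cap\dom f .
$$
Given such an $x$, write $x^t:=x+t(b-x)\in C\cap U$. For $t\le1/2$, the last inequality at $x^t$, divided by $1-t$, gives $f^r(x^t;b-x)\le2M'-c\|x-b\|_Y$ whenever $f(x^t)$ is finite. By Fact \ref{mvi},
$$
\mu\le f(x^{1/2})\le f(x)+M'-\tfrac c2\|x-b\|_Y .
$$
Hence the sublevel sets of $f$ in $C\cap U$ are bounded in $Y$.

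\smallbreak
\textit{Second step: choice of a minimum point.}
Subtracting from $h$ a continuous affine function that supports it at $b$ preserves (H3). So we may assume $h\ge0=h(b)$. Fix $0<\lambda<1$ and put $k:=G-\lambda h\le G$. By (H1) and (H2), there is $r\ge\max\{G(a),G(b)\}$ such that
\begin{equation}\label{high}
y\in C,\quad G(y)>r\quad\Longrightarrow\quad G^r(y;b-y)\le0 .
\end{equation}
Let $\psi(s):=s$ for $s\le r$ and $\psi(s):=r+1-e^{r-s}$ for $s\ge r$. This function is $C^1$ and concave, with $0<\psi'\le1$ and $\psi<r+1$. Define
$$
\beta(x):=K\dist(x,[a,b])+(\gamma+\lambda)\|x-b\|,\qquad
\Phi:=f-\psi\circ k+\beta\quad\text{on }C\cap U .
$$
The value $\Phi(a)$ does not depend on $K$, and $f(a)\le\Phi(a)+r$. We may therefore set
$$
L:=\Phi(a)+r+2,\qquad K:=(L-\mu)/\rho>0,\qquad T:=\{x\in C\cap U:f(x)\le L\}.
$$
The set $T$ contains $a$ and is closed and bounded in $Y$. On $T$, the function $\Phi$ is finite, bounded below and lsc for the norm of $Y$.

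Let $0<\eps<1$. By Fact \ref{stegall}, there is $\ell\in Y^*$, with oscillation at most $\eps$ on $T\cup\{b\}$, such that $\Phi+\ell$ attains its minimum on $T$ at some $x=x_\eps$. Then
\begin{equation}\label{near}
\Phi(x)\le\Phi(a)+\eps .
\end{equation}
It follows that $f(x)+K\dist(x,[a,b])\le\Phi(x)+r+1<L$, whence
\begin{equation}\label{inside}
f(x)<L,\qquad\dist(x,[a,b])<\rho .
\end{equation}

\textit{Third step: an upper bound for $f^r(x;b-x)$.}
Take the sequence \eqref{seq} at this point $x$. By \eqref{inside}, $x_n\in T$ for large $n$, so $x_n\wto x$ by \eqref{weak}. Minimality gives
$$
\psi(k(x_n))-\psi(k(x))\le f(x_n)-f(x)+\beta(x_n)-\beta(x)+\ell(x_n-x)\longrightarrow0 .
$$
As $\psi$ is strictly increasing, $\limsup_nk(x_n)\le k(x)$. By Proposition \ref{basic}\,(1), $x_n\to x$ in $Y$. Writing $q:=G^r(x;b-x)$, we deduce from \eqref{seq} and (H1) that
\begin{equation}\label{upper}
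f^r(x;b-x)\le q+\gamma\|b-x\| .
\end{equation}

\textit{Fourth step: a lower bound for $f^r(x;b-x)$.}
For small $t>0$,
$$
f(x^t)-f(x)\ge\psi(k(x^t))-\psi(k(x))+\beta(x)-\beta(x^t)-t\ell(b-x).
$$
Indeed, this is minimality if $x^t\in T$. Otherwise the left side exceeds $L-f(x)>0$, while the right side tends to $0$ with $t$.

The convex functions $\beta$ and $h$ vanish at $b$. Hence $\beta(x)-\beta(x^t)\ge t\beta(x)$, and the derivative of $k$ at $x$ in the direction $b-x$ is at least $q+\lambda h(x)$. With $\theta:=\psi'(k(x))$ we obtain
\begin{equation}\label{lower}
f^r(x;b-x)\ge\theta\,(q+\lambda h(x))+(\gamma+\lambda)\|x-b\|-\eps .
\end{equation}

\textit{Fifth step: conclusion.}
If $\theta<1$, then $G(x)\ge k(x)>r$, so $q\le0$ by \eqref{high}. Thus $(1-\theta)q\le0$ in all cases. Also $\theta\ge\theta_0:=\psi'(\sup_TG)>0$, and $\theta_0$ does not depend on $\eps$. Comparing \eqref{upper} and \eqref{lower} yields
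$$
\lambda\theta_0\,h(x_\eps)+\lambda\|x_\eps-b\|\le\eps .
$$
Let $\eps\to0$. Then $x_\eps\wto b$ by \eqref{weak}, and $h(x_\eps)\to h(b)$, so $x_\eps\to b$ in $Y$. Now \eqref{near} gives $\Phi(b)\le\Phi(a)$, that is,
$$
f(b)-G(b)\le f(a)-G(a)+\lambda h(a)+(\gamma+\lambda)\|a-b\| .
$$
Letting $\lambda\to0$ proves \eqref{goal}.

By \eqref{goal}, $\Omega\cap C\subset\dom f$. We may then exchange $a$ and $b$, so $f-g$ is $\gamma$-Lipschitz on $\Omega\cap C$. Finally, let $x\in\Omega\cap\dom f$ and take $(x_n)$ as in \eqref{seq}. The sequences $f(x_n)$ and $(f-g)(x_n)$ are bounded, hence so is $g(x_n)$. Since $g$ is lsc, $x\in C$.
\end{proof}

We shall see that \eqref{rep} can fail under (H1)--(H3). It is restored by taking the upper limit in the stronger norm.

\begin{proposition}[Subdifferential representation]
Assume {\rm(H1)--(H3)}. For $a,b\in C$ and $y_t:=a+t(b-a)$,
$$
g(b)-g(a)=\int_0^1\ \inf_{\delta>0}\,\sup\{\la x^*,b-x\ra:x^*\in\del g(x),\ \|x-y_t\|_Y<\delta\}\ \frac{dt}{1-t}.
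$$
\end{proposition}

\begin{proof}
The infimum is at most $G^r(y_t;b-y_t)$ by Proposition \ref{basic}\,(3) and (H1). It is at least this number by Fact \ref{link}, applied to $g$, and Proposition \ref{basic}\,(2). So we are integrating $G^r(y_t;b-a)$, the right derivative of the Lipschitz function $t\mapsto G(y_t)$.
\end{proof}

\section{Links between upper semismoothness and quasimonotonicity}\label{sec4}

Let $D\subset\R^d$ be nonempty, open and bounded, and let $1<p<\infty$. In this section $Y=W_0^{1,p}(D;\R^m)$ with $\|y\|_Y=\|\nabla y\|_{L^p}$. Let $W:\R^{m\times d}\to\R$ be of class $C^1$, and assume that $S:=DW$ satisfies
\begin{equation}\label{growth}
|S(F)|\le c_1(1+|F|^{p-1}),\qquad S(F):F\ge c_2|F|^p-c_1,
\end{equation}
with $c_1,c_2>0$. Here $:$ and $|\cdot|$ are the Euclidean product and norm of matrices. The functional
$$G(y):=\int_DW(\nabla y)$$
is $C^1$ with a derivative bounded on bounded sets, so (H1) holds. So does (H2), since
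$$\la G'(y),b-y\ra\le c_b(1+\|y\|_Y^{p-1})-c_2\|y\|_Y^p .$$
Integrating \eqref{growth} along rays gives $W(F)\ge c_3|F|^p-c_4$ with $c_3>0$.

Put $Q:={]}0,1{[}^d$, and call the elements of $C_c^\infty(Q;\R^m)$ \textit{test functions}. The integrand $W$ is \textit{quasiconvex} (in Morrey's sense) if $\int_QW(F+\nabla\varphi)\ge W(F)$ for all $F$ and all test functions $\varphi$. It is \textit{strongly quasiconvex} if $W(F)-\eps(\eta^2+|F|^2)^{p/2}$ is quasiconvex for some $\eps>0$ and $\eta\ge0$. A function $N$ is \textit{quasiaffine} if $N$ and $-N$ are quasiconvex.

\begin{fact}[{\cite[Chapters 5 and 8]{Dac}}]\label{morrey}
{\rm(1)} The integral of a continuous quasiconvex integrand that is bounded below and has growth at most $p$ is sequentially weakly lsc on $Y$.

{\rm(2)} A continuous function is quasiaffine if and only if it is affine along rank-one lines. It is then a polynomial.
\end{fact}

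\begin{theorem}[Subdifferential determination of variational integrals]\label{integrals}
Let $W$ be strongly quasiconvex and satisfy \eqref{growth}. For every nonempty closed convex $C\subset Y$ and every Banach space $X$ in which $Y$ embeds continuously, $g$ is subdifferentially determined in $\Lsc(X)$.
\end{theorem}

\begin{proof}
Let $h(y):=\eps\int_D(\eta^2+|\nabla y|^2)^{p/2}=\eps\|(\eta,\nabla y)\|_{L^p}^p$. It has the Kadec property by the uniform convexity of $L^p$. After decreasing $\eps$, the integrand of $G-h$ is still quasiconvex and is bounded below. So (H3) holds by Fact \ref{morrey}\,(1), and Theorem \ref{main} applies.
\end{proof}

We now decide when $g$ is upper semismooth. For a matrix $F$ and a test function $\varphi$, put
$$
A(F,\varphi):=\int_QS(F+\nabla\varphi)-S(F),\qquad
B(F,\varphi):=\int_QS(F+\nabla\varphi):\nabla\varphi .
$$
The map $S$ is \textit{quasimonotone}, in the sense used for elliptic systems \cite{Ham,Lan}, if $B\ge0$. By density, this inequality then holds for all $\varphi\in W_0^{1,p}(Q;\R^m)$.

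To \textit{copy} a test function $\varphi$ into a bounded open set $E$, cover $E$ up to a null set by disjoint cubes $\xi_i+s_iQ\subset E$. Set $z(\xi):=s_i\varphi((\xi-\xi_i)/s_i)$ on these cubes and $z:=0$ elsewhere. Then $z$ is Lipschitz and $\int_EH(\nabla z)=|E|\int_QH(\nabla\varphi)$ for every continuous $H$. If $E\subset D$ and the mesh tends to $0$, the copies tend weakly to $0$ in $Y$.

\begin{fact}[Gradient Young measures; {\cite{KP}, \cite[Chapters 4 and 5]{Rin}}]\label{young}
Let $y_n\wto y$. After passing to a subsequence, there is a measurable family $(\nu_\xi)_{\xi\in D}$ of probability measures on $\R^{m\times d}$ with the following properties.

{\rm(1)} If $H(\xi,F)$ is a Carath\'eodory function bounded below by an integrable function of $\xi$, then $\int_D\int H(\xi,\cdot)\,d\nu_\xi\,d\xi\le\liminf_n\int_DH(\xi,\nabla y_n)$.

{\rm(2)} If $H$ is continuous and $H(\nabla y_n)$ is bounded in $L^q$, $1<q<\infty$, then it converges weakly to $\xi\mapsto\int H\,d\nu_\xi$.

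{\rm(3)} For almost every $\xi$ there are test functions $\varphi_j$ such that $\int_QH(\nabla y(\xi)+\nabla\varphi_j)\to\int H\,d\nu_\xi$ for all continuous $H$ of growth at most $p$.
\end{fact}

\begin{theorem}[Upper semismooth variational integrals]\label{quasi}
Let $W$ be quasiconvex and satisfy \eqref{growth}. Let $C=Y$, and let $Y$ be compactly embedded in $X$, for instance $X=L^p(D;\R^m)$. The following are equivalent:

{\rm(a)} $S$ is quasimonotone;

{\rm(b)} $g\in\Lsc^{\natural\natural}(X)$;

{\rm(c)} $g\in\LACG^{\natural a}(X)$;

{\rm(d)} formula \eqref{rep} holds for all $y,v\in Y$.
\end{theorem}

\begin{proof}
The function $g$ is lsc by Fact \ref{morrey}\,(1) and \eqref{weak}, and it is $C^1$ on segments of $Y$. For $y,v\in Y$, approaching $y$ by the points $y+tv$ shows that
$$\la G'(y),v\ra=g^r(y;v)\le\gu(y;v)\le\gsu(y;v).$$
So (b) implies (c) and (d). The first three steps below show that (a) implies (b). The last two show that (c) and (d) both fail when (a) does.

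\smallbreak
\textit{First step.} Assume (a). We claim that, for fixed $F$,
\begin{equation}\label{BA}
B(F,\varphi_j)\to0\quad\Longrightarrow\quad A(F,\varphi_j)\to0 .
\end{equation}
Let $R$ have rank one. Cutting off fine sawtooth functions gives $\zeta_i\in W_0^{1,\infty}(Q;\R^m)$ with uniformly bounded gradients, such that $\nabla\zeta_i=\pm R/2$ on open sets $E_i^\pm$ with $|E_i^\pm|\to1/2$. Add to $\zeta_i$ a copy of $\varphi$ in $E_i^-$, apply (a) at the matrix $F+R/2$, and let $i\to\infty$. We get
$$
\int_QS(F+\nabla\varphi):(\nabla\varphi-R/2)+S(F+R):R/2\ge0,
$$
that is,
$$A(F,\varphi):R\le2B(F,\varphi)+(S(F+R)-S(F)):R .$$
Use this with $\varphi_j$ and $tR$, let $j\to\infty$, divide by $t$ and let $t\searrow0$. The result is $\limsup_jA(F,\varphi_j):R\le0$. The same holds for $-R$, and rank-one matrices span $\R^{m\times d}$. This proves \eqref{BA}.

\smallbreak
\textit{Second step.} We show that $G'$ is pseudomonotone in the sense of Brezis:
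\begin{equation}\label{pm}
y_n\wto y,\ \ \limsup_n\la G'(y_n),y_n-y\ra\le0
\ \Longrightarrow\
\la G'(y_n),y_n-y\ra\to0,\ \ G'(y_n)\to G'(y)\text{ weakly}.
\end{equation}
It suffices to obtain the conclusion along a subsequence, so we use Fact \ref{young}. Put $H(\xi,F):=S(F):(F-\nabla y(\xi))$. By \eqref{growth} and Young's inequality, $H\ge-c_5(1+|\nabla y(\xi)|^p)$. For almost every $\xi$, Fact \ref{young}\,(3) gives
$$
\omega(\xi):=\int H(\xi,\cdot)\,d\nu_\xi=\lim_jB(\nabla y(\xi),\varphi_j)\ge0 .
$$
By Fact \ref{young}\,(1), $\int_D\omega\le\liminf_n\la G'(y_n),y_n-y\ra$. Hence $\la G'(y_n),y_n-y\ra\to0$, and $\omega=0$ almost everywhere. Now \eqref{BA} gives $\int S\,d\nu_\xi=S(\nabla y(\xi))$. By Fact \ref{young}\,(2), $S(\nabla y_n)\to S(\nabla y)$ weakly in $L^{p/(p-1)}$, and \eqref{pm} follows.

\smallbreak
\textit{Third step.} Fix $y,v\in Y$. We have $\limsup\la G'(x),y-x\ra\le0$ as $x\in Y$ tends to $y$ in $X$. Indeed, a sequence along which this quantity stays above a positive number is bounded in $Y$ by (H2), and so contradicts \eqref{weak} and \eqref{pm}.

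Suppose that $\gsu(y;v)>\kappa>\la G'(y),v\ra$. Taking $\alpha=n$, we find $x_n\in Y$ with
$$
\|x_n-y\|\le1/n,\qquad e_n:=\la G'(x_n),y-x_n\ra\le1/n^2,\qquad\la G'(x_n),v\ra+ne_n>\kappa .
$$
Then $\la G'(x_n),y+v-x_n\ra>\kappa-1$, so $(x_n)$ is bounded in $Y$ by (H2). Therefore $G'(x_n)$ is bounded, and $e_n\to0$. By \eqref{pm}, $\la G'(x_n),v\ra\to\la G'(y),v\ra$. This contradicts $\la G'(x_n),v\ra>\kappa-1/n$ and proves (b).

\smallbreak
\textit{Fourth step.} Assume now that $B(F,\varphi)<0$ for some $F$ and $\varphi$. We show that $\varphi$ can be chosen so that also $A(F,\varphi)\ne0$.

Suppose first that $A(F,\cdot)$ vanishes identically. Given a matrix $F'$ and a test function $\chi$, take a test function $\chi_0$ with gradient $F'-F$ on a cube $E\subset Q$, and let $z$ be a single copy of $\chi$ in $E$. Then
$$0=A(F,\chi_0+z)-A(F,\chi_0)=|E|\,A(F',\chi).$$
So the entries of $S$ are quasiaffine. By Fact \ref{morrey}\,(2), $W$ is a polynomial, and $D^2W(F')[R,R]$ is independent of $F'$ for each rank-one $R$. Hence $W-P$ is quasiaffine, where $P(F'):=\frac12D^2W(0)[F',F']$. It follows that
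$$\int_QW(F+t\nabla\varphi)=W(F)+t^2\int_QP(\nabla\varphi).$$
The last integral is nonnegative by quasiconvexity. Differentiating at $t=1$ gives $B(F,\varphi)\ge0$, a contradiction.

So $A(F,\chi)\ne0$ for some $\chi$. If $A(F,\varphi)=0$, replace $\varphi$ by the sum of a single copy of $\varphi$ in a fixed subcube of $Q$ and a single copy of $\chi$ in a disjoint, sufficiently small subcube. The new test function has $A\ne0$ and $B<0$.

\smallbreak
\textit{Fifth step.} Fix a cube $E$ with closure in $D$, and put $V:=sA(F,\varphi)$. For small $s>0$ there is $\delta>0$ such that
$$
B(F+tV,\varphi)<0,\qquad|E|\,A(F+tV,\varphi):V\ge\delta\qquad(0\le t\le2).
$$
Choose $y,v\in C_c^\infty(D;\R^m)$ with $\nabla y=F$ and $\nabla v=V$ on $E$, and write $y_t:=y+tv$. Let $z_n$ be copies of $\varphi$ in $E$ with mesh tending to $0$. By compactness of the embedding, $t_n:=\|z_n\|^{1/2}\to0$. For $t\in[0,1]$, the points $x_n:=y_{t+t_n}+z_n$ therefore satisfy $x_n\to_vy_t$ in $X$. For large $n$,
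$$
\la G'(x_n),v\ra\ge\la G'(y_{t+t_n}),v\ra+\delta,\qquad\la G'(x_n),z_n\ra<0 .
$$
Since $v+\alpha(y_t-x_n)=(1-\alpha t_n)v-\alpha z_n$ for every $\alpha\ge0$, we conclude that
$$
\gu(y_t;v)\ge g^r(y_t;v)+\delta\quad\text{for all }t\in[0,1].
$$
Thus (c) and (d) both fail.
\end{proof}

\section{Examples, counterexamples and comments}\label{sec5}

\subsection{A polyconvex energy}

Let $d=m=2$, $p=4$, $C=Y$ and $X=L^2(D;\R^2)$. For $\tau\ge0$, consider
$$W(F):=|F|^4+\tau(\det F)^2 .$$
This integrand is strongly quasiconvex, because $(\det F)^2$ is polyconvex. It satisfies \eqref{growth} by homogeneity. For $4<\tau\le8$, it is known that $S$ is quasimonotone while the integral is not convex; see Kim--Yan \cite[Proposition 1.6]{KY} and the references there. Theorem \ref{quasi} then places $g$ in $\Lsc^{\natural\natural}(X)$. Large values of $\tau$ behave differently.

Recall from \cite{IKZ} that $g$ is \textit{primal lower regular} at $\bar x$ if there is $c>0$ such that
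\begin{equation}\label{plr}
g(y)\ge g(x)+\la x^*,y-x\ra-c(1+\|x^*\|)\|y-x\|^2
\end{equation}
for all $x,y$ near $\bar x$ and all $x^*\in\del_Cg(x)$.

\begin{proposition}[Determination without semismoothness]\label{polyconvex}
For every $\tau\ge0$, the function $g$ is subdifferentially determined in $\Lsc(X)$. For large $\tau$, it does not belong to $\LACG^{\natural a}(X)$, does not satisfy \eqref{rep}, and is primal lower regular at no point.
\end{proposition}

\begin{proof}
The first assertion is Theorem \ref{integrals}. Let $\xi\mapsto\xi+\varphi_0(\xi)$ rotate each circle about the centre of $Q$ by an angle depending smoothly on the radius, equal to $\pi$ for radii below $1/8$ and to $0$ for radii above $1/4$. This map preserves area, so
$$\det(I+t\nabla\varphi_0)=1+(t^2-t)\det\nabla\varphi_0 .$$
As $\int_Q\det\nabla\varphi_0=0$, we get
$$
\int_Q\det(I+t\nabla\varphi_0)^2=1+t^2(1-t)^2\int_Q(\det\nabla\varphi_0)^2 .
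$$
The last integral is positive, so this function of $t$ has a negative derivative at $t=3/4$. Hence $B(I,\varphi)<0$ for $\varphi:=\frac34\varphi_0$ and large $\tau$, and Theorem \ref{quasi} gives the next two assertions.

For the last one, let $x\in C_c^\infty(D;\R^2)$ and $z\in Y$. The convexity of the square and the uniform convexity of $|\cdot|^4$ give, with $c_0>0$,
$$
G(x+z)\ge G(x)+\la G'(x),z\ra+c_0\|z\|_Y^4+2\tau\int_D\det\nabla x\,\det\nabla z .
$$
Integrating by parts bounds the modulus of the last term by $c_x\|z\|\,\|z\|_Y$. By Young's inequality, the last two terms together are at least $-c_x'\|z\|^{4/3}$. So $G'(x)=-\operatorname{div}S(\nabla x)\in L^2$ is a Fr\'echet subgradient of $g$ at $x$, hence a Clarke subgradient.

Every ball of $X$ contains some $y\in C_c^\infty(D;\R^2)$ with $\nabla y=I$ on a small square $E$. Copy $\varphi$ into $n^2$ equal subsquares of $E$ to obtain $z_n$, and put $x_n:=y+z_n$. Then $\|z_n\|=O(1/n)$ and $\|G'(x_n)\|_{L^2}=O(n)$. If \eqref{plr} held near $y$, it would give
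$$G(y)\ge G(x_n)-|E|\,B(I,\varphi)-O(1/n).$$
This is impossible, since $G(x_n)\ge G(y)$ by quasiconvexity.
\end{proof}

\subsection{The role of the margin}

Let $Y$ be any reflexive space continuously embedded in $X$ and not closed in $X$. By the uniform boundedness principle, there is $\ell\in Y^*$ that is discontinuous for the norm of $X$. In this subsection we assume that $x^*\in\del f(x)$ whenever $f-x^*$ has a finite local minimum at $x$. All the subdifferentials listed in Section \ref{sec2} have this property.

\begin{proposition}[Loss of determination]\label{poly}
The function
$$G(y):=\ell(y)+(\|y\|_Y^2-1)^3$$
is weakly lsc and satisfies {\rm(H1)} and {\rm(H2)} with $C=Y$. Its extension $g$ is lsc on $X$, but there is a convex $f\in\Lsc(X)$ with domain $Y$ such that $\del f\subset\del g$ and $f-g$ is not constant on $Y$.
\end{proposition}

\begin{proof}
The function $G-\ell$ is an increasing $C^1$ function of the convex function $\|\cdot\|_Y^2$. This gives weak lower semicontinuity and (H1). It also gives
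$$G^r(y;b-y)\le\ell(b-y)+3(\|y\|_Y^2-1)^2(\|b\|_Y^2-\|y\|_Y^2),$$
whence (H2). Let $f:=\ell+\max(\|\cdot\|_Y^2-1,0)^3$ on $Y$ and $f:=+\infty$ elsewhere. Both $f$ and $g$ have $Y$-bounded sublevel sets, so they are lsc by \eqref{weak}, and $f$ is convex.

Let $x^*\in\del f(y)$. If $\|y\|_Y\le1$, then $f|_Y$ has derivative $\ell$ at $y$, so $x^*|_Y=\ell$, which is impossible. Hence $y$ lies in the $X$-open set $\{\|\cdot\|_Y>1\}$, on which $f=g$. So $g-x^*$ has a local minimum at $y$, and $x^*\in\del g(y)$. Finally, $f-g$ equals $1$ at the origin and $0$ on the unit sphere of $Y$.
\end{proof}

A concrete instance is the polynomial $y(1/2)+(\int_0^1|y'|^2-1)^3$ on $H_0^1(0,1)$, extended to $L^2(0,1)$. It has the Kadec property itself, so (H3) cannot be replaced by weak lower semicontinuity together with the Kadec property of $G$. By Theorem \ref{main}, adding $\eps\int_0^1|y'|^2$ restores determination for every $\eps>0$.

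At the price of a concave corner in $Y$, the subdifferentials can be made equal. On $X\times X$, consider the lsc convex functions with domain $Y\times Y$ given by
\begin{align*}
f_1(y,z)&:=\ell(y+z)+\max(\|y\|_Y^2+1,\|z\|_Y^2),\\
f_2(y,z)&:=\ell(y+z)+\max(\|y\|_Y^2,\|z\|_Y^2+1).
\end{align*}

\begin{proposition}[Regular functions sharing a subdifferential]\label{equal}
The lsc functions $g_s:=\min(f_1,f_2+s)$, $|s|<1$, are Lipschitz on every segment of their domain and regular in the sense of Rockafellar, that is, $g_s^d=g_s^\uparrow$. They all have the same subdifferential, and no two of them differ by a constant.
\end{proposition}

\begin{proof}
The Lipschitz property is clear. Let $x=(y,z)\in Y\times Y$ and $e:=\|y\|_Y^2-\|z\|_Y^2$. Then $f_1(x)-f_2(x)=\max(-1,\min(e,1))$. So $g_s-g_{s'}$ equals $0$ where $e\le-1$ and $s-s'$ where $e\ge1$.

If $e\ne-1$, one of the partial derivatives of $f_1|_{Y\times Y}$ at $x$ is $\ell$, so $\del f_1(x)=\emptyset$. Likewise $\del f_2(x)=\emptyset$ if $e\ne1$. Recall that the epigraphs of $g_s^d(x;\cdot)$ and $g_s^\uparrow(x;\cdot)$ are the contingent and Clarke tangent cones to the epigraph of $g_s$. The latter is the union of the closed epigraphs of $f_1$ and $f_2+s$.

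If $e<s$, the point $(x,g_s(x))$ lies only in the first of these. So $g_s$ is regular at $x$ and $\del_Cg_s(x)=\del f_1(x)$. For $x^*$ in this set, $g_s-x^*$ has a local minimum at $x$. Hence $\del g_s(x)=\del f_1(x)$. The case $e>s$ is symmetric.

If $e=s$, both convex functions have an empty subdifferential at $x$, so $f_i^\uparrow(x;0)=-\infty$. The tangent cones to their epigraphs are therefore both $Z\times\R$, where $Z$ is the closure of $Y\times Y$. A vector that is Clarke tangent to two sets at a common point is Clarke tangent to their union. So both tangent cones to the epigraph of $g_s$ equal $Z\times\R$. Thus $g_s$ is regular at $x$ and $\del g_s(x)=\emptyset$.

In all cases $\del g_s(x)=\del f_1(x)\cup\del f_2(x)$, which does not depend on $s$.
\end{proof}

By \cite[Theorem 4.2\,(1)]{Las}, no $g_s$ belongs to $\Lsc^{\natural\natural}(X\times X)$. This class therefore does not contain all lsc, radially Lipschitz, regular functions, a point left open in \cite[Subsection 5.1]{Las}.

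\subsection{What remains open}

These counterexamples are nonlocal. We have not decided whether Theorem \ref{integrals} holds for every quasiconvex integrand satisfying \eqref{growth}. Nor have we decided whether (H2) can be weakened to $G(y)\to+\infty$ as $\|y\|_Y\to\infty$.

\end{document}
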